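\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title[Optimal cost for jump coefficient problems]
{Solving elliptic PDE with jump coefficient on a fixed polyhedral partition at optimal cost, uniformly in the jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the Dirichlet problem for $-\nabla\cdot(\kappa\nabla u)=f$ in dimension $d=2,3$, where the scalar coefficient $\kappa$ takes arbitrary positive constant values on the elements of a fixed triangulation. For each degree $p$ we construct explicit nested conforming spaces of piecewise polynomials in logarithmic coordinates. If $f$ is piecewise in $H^{p-1}$, the Galerkin solution with $N$ unknowns has a relative energy error of the optimal order $N^{-p/d}$. Given the load vector, a full multigrid algorithm attains this accuracy in $O(N)$ operations of exact arithmetic. The constants in both statements are independent of the values of $\kappa$, and no quasi-monotonicity is assumed. In contrast, for a two dimensional checkerboard example with jump $\cJ$, Crouzeix-Raviart elements and Lagrange elements of fixed degree need at least $c\sqrt{\cJ}$ shape regular triangles, or $c\sqrt{\cJ}$ levels of uniform refinement, to reach the relative error $1/2$.
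\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

This paper concerns the cost of solving, to a prescribed accuracy, the boundary value problem
\begin{equation}\label{eqn:model}
-\nabla\cdot(\kappa\nabla u)=f \mbox{ in }\Omega,\qquad u=0\mbox{ on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb{R}^d$ ($d=2,3$) is a bounded Lipschitz polygon or polyhedron with a fixed conforming simplicial triangulation $\cT_0$. On each $T\in\cT_0$ the coefficient equals a constant $\kappa_T>0$. Nothing else is assumed about these constants, so the jump $\cJ(\kappa)=\max\kappa_T/\min\kappa_T$ may be arbitrarily large.

Research on robust solvers usually fixes a standard discretization of \eqref{eqn:model} and studies the linear system. Multilevel Schwarz methods are optimal for quasi-monotone coefficients \cite{DSW}, whereas the BPX preconditioner is not robust in general \cite{Oswald}. Polynomial stabilization of a hierarchical splitting gives an optimal preconditioner for jumps aligned with the coarsest mesh \cite{AV}. For the $V$-cycle with $L$ levels, Xu and Zhu \cite{XZ} bounded the effective condition number by $CL^2$. Corresponding results for the Crouzeix-Raviart (CR) element are in \cite{AHZZ,Zhu}.

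Our starting point is an observation of Zhu \cite{Zhu}. When two highly conducting squares touch at a corner, the preconditioned CR system has an eigenvalue which degenerates with the jump, although the conforming system has none. So the two discretizations disagree about the energy needed to pass a current through the corner. We show in Section~\ref{sec:example} that both of them are far from the true value as long as $L^2\ll\cJ(\kappa)$. In that example, even an exact linear solver needs $\exp(c\sqrt{\cJ(\kappa)})$ unknowns on uniform meshes to achieve the relative error $1/2$, and no shape regular mesh does it with fewer than $c\sqrt{\cJ(\kappa)}$ elements. A robust linear solver therefore leaves open whether \eqref{eqn:model} itself can be solved at a cost independent of the jumps.

The obstacle is that the singular exponents at cross points and edges can be arbitrarily close to zero \cite{Kellogg}. For a given coefficient in two dimensions, such singularities have been treated by graded meshes \cite{LMN}, singular functions \cite{KCPK}, infinite elements \cite{Han} and auxiliary mappings \cite{OB}. Edge singularities of the Laplacian are treated by anisotropic grading \cite{AN}. These analyses do not provide constants uniform in $\kappa$. Uniform estimates are known under geometric restrictions which exclude the checkerboard; see \cite{CDP} for regularity and \cite{CGH} for a multiscale method. Cohen, Dahmen, Dolbeault and Somacal \cite{CDDS} construct reduced models with a uniform relative error in the unweighted $H^1$ norm, and obtain rates under a geometric assumption on the partition. Their bases, like those of spectral multiscale methods \cite{BL,CEL}, are defined through further boundary value or eigenvalue problems. For negative results on standard conforming elements without quasi-monotonicity, we refer to \cite{TV,Li}.

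We answer the question affirmatively. For each $p\ge1$ we construct nested spaces $W_n\subset H_0^1(\Omega)$ of dimension $N\simeq n^d$ such that, for $f$ piecewise in $H^{p-1}$, the Galerkin solution $u_n$ satisfies
\begin{equation}\label{eqn:main}
\|\kappa^{1/2}\nabla(u-u_n)\|_{L^2(\Omega)}^2\le C N^{-2p/d}
\Big(\|\kappa^{1/2}\nabla u\|_{L^2(\Omega)}^2+\sum_{T\in\cT_0}\kappa_T^{-1}\|f\|_{H^{p-1}(T)}^2\Big)
\end{equation}
(Theorem~\ref{thm:approx}). We then give a full multigrid algorithm which, from the load vector, computes an approximation of this quality in at most $CN$ operations of exact arithmetic (Theorem~\ref{thm:fmg}). The constants depend only on $\cT_0$ and $p$. For each fixed $f$, \eqref{eqn:main} is a bound on the relative error which holds for all $\kappa$ at once, and the rate is the best possible even for the Poisson equation. To our knowledge, no earlier method has been shown to combine this rate and linear cost uniformly over all such coefficients, even for $d=2$ and $p=1$.

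Three facts lead to the construction. First, each small singular exponent at an edge is comparable to the square root of a ratio of two neighboring coefficients. Second, in the variable $t=\log(1/\mbox{distance to the edge})$, the energy of $u$ concentrates near the reciprocals of these exponents. Their number is bounded, and the ranges of $t$ between them can be bridged by single elements, however long they are. Third, in three dimensions the energy decays near vertices at a rate independent of $\kappa$. The spaces thus depend on $\kappa$ only through one dimensional meshes given by a formula, and no singular function is computed. The coordinates are a logarithmic version of Duffy's \cite{Duffy}, in the spirit of \cite{OB}. The solver combines semicoarsening and line solves (cf.\ \cite{AS}) with the stabilization of \cite{AV}.

Section~\ref{sec:prelim} introduces the spaces and locates the singular exponents. Section~\ref{sec:reg} contains the uniform regularity estimate, from which \eqref{eqn:main} is derived in Section~\ref{sec:interp}. The multigrid algorithm is analyzed in Section~\ref{sec:mg}, and the lower bounds for standard elements are proved in Section~\ref{sec:example}.

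We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $\cT_0$ and $p$, and $x\simeq y$ if $x\lesssim y\lesssim x$.

\section{Preliminaries}
\label{sec:prelim}

Let $a(v,w)=(\kappa\nabla v,\nabla w)$ and $|v|_{1,\kappa}^2=a(v,v)$. The weak solution $u\in H_0^1(\Omega)$ satisfies $a(u,v)=(f,v)$ for all $v\in H_0^1(\Omega)$. We fix an integer $p\ge1$, assume $f|_T\in H^{p-1}(T)$ for all $T\in\cT_0$, and set
$$
\|f\|_*^2=\sum_{T\in\cT_0}\kappa_T^{-1}\|f\|^2_{H^{p-1}(T)},\qquad M=|u|_{1,\kappa}+\|f\|_* .
$$
The subsimplices of $\cT_0$ of dimension $d-1$ and $d-2$ are called \emph{faces} and \emph{ridges}. We write everything for $d=3$. For $d=2$ one puts $s=1$ below, and omits the vertex $x_0$ and all derivatives and integrals along the ridge.

\subsection*{Logarithmic Coordinates}
A \emph{flag} $\sigma$ is a chain $x_0\in E\subset F\subset T$ consisting of a vertex, a ridge, a face and an element. We identify it with the simplex spanned by $x_0$ and the barycenters $x_E,x_F,x_T$. The flags form the barycentric subdivision of $\cT_0$. We parametrize $\sigma$ by
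\begin{equation}\label{eqn:coord}
x=x_0+s\Big[x_E-x_0+e^{-t}\big(x_F-x_E+\theta(x_T-x_F)\big)\Big],
\qquad 0<s,\theta<1,\quad 0<t<\infty .
\end{equation}
Two flags which differ in exactly one entry have a common side, on which their coordinates agree. This side is $\{s=1\}$, $\{t=0\}$, $\{\theta=1\}$ or $\{\theta=0\}$ if the entry is the vertex, the ridge, the face or the element, respectively. The boundary $\partial\Omega$ consists of sides $\{\theta=0\}$.

The $\theta$-intervals of the flags with given $x_0$ and $E$ join to form a set $\Theta_E$. It is an interval if $E\subset\partial\Omega$ and a circle otherwise. Each element $T\supset E$ contributes a \emph{sector} of $\Theta_E$ made of two $\theta$-intervals. The flags with ridge $E$ form the \emph{spindle} of $E$. In coordinates, the spindle is the product of $(0,\infty)\times\Theta_E$ with two copies of the $s$-interval joined at $s=1$.

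Derivatives are taken flag by flag, and we write
$$
\|v\|^2=\sum_\sigma\kappa_T\int v^2\,ds\,dt\,d\theta,\qquad
Z=s\partial_s,\qquad \nabla'=(\partial_t,\partial_\theta),\qquad G=(e^{-t}Z,\nabla').
$$
With $r=e^{-t}$, the variables $\xi=(s,sr,sr\theta)$ are affine coordinates on $\sigma$, and
\begin{equation}\label{eqn:grad}
\nabla_\xi v=(sr)^{-1}\big(rZv+rv_t,\;-v_t-\theta v_\theta,\;v_\theta\big),\qquad d\xi=(sr)^2\,ds\,dt\,d\theta .
\end{equation}
Consequently
\begin{equation}\label{eqn:energy}
|v|_{1,\kappa}\simeq\|Gv\| .
\end{equation}

\subsection*{Finite Element Spaces}
For each ridge $E$ let
$$
\cS_E=\Big\{\big\lfloor\tfrac12\log_2(\kappa_T/\kappa_{T'})\big\rfloor:\ T,T'\supset E,\ \kappa_T\ge\kappa_{T'}\Big\}.
$$
Then $0\in\cS_E$ and $\#\cS_E\lesssim1$. Put $J_0=[0,1)$ and $J_k=[2^{k-1},2^k)$ for $k\ge1$. On the spindle of $E$ we define the weight
$$
\omega(t)=\omega_k=2^{\lfloor \operatorname{dist}(k,\cS_E)/(4p)\rfloor},\qquad t\in J_k .
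$$
Consecutive values $\omega_k$ differ at most by a factor of two, and $\omega(t)^p\lesssim(1+t)^{1/4}$. For $n=2^L$, $L\ge0$, we use the following three meshes.
\begin{enumerate}
\item The $\theta$-mesh has $n$ equal cells.
\item The interval $J_k$ is \emph{active} if $\omega_k\le n$, and is then divided into $n/\omega_k$ equal cells. Each maximal run of inactive intervals is a single cell of the $t$-mesh, called a \emph{gap}. The last gap is unbounded.
\item For $0\le k<4p(L+1)$, the interval $(2^{-k-1},2^{-k})$ is divided into $n2^{-\lfloor k/(4p)\rfloor}$ equal cells. Together with $(0,s_*)$, where $s_*=(2n)^{-4p}$, they form the $s$-mesh.
\end{enumerate}
There are at most $\#\cS_E$ gaps and $\sum_k\omega_k^{-1}\lesssim1$. Hence each mesh has $\simeq n$ cells, whatever the values of $\kappa$.

\begin{definition}
The space $W_n$ consists of the functions which are continuous away from the ridges, vanish on the boundary faces, are polynomials of degree at most $p$ in each of $s,t,\theta$ on every cell of the product mesh of every flag, and are independent of $t$ and $\theta$ on the unbounded gaps.
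\end{definition}

Such functions are bounded and have finite energy by \eqref{eqn:energy}. Thus
$$
W_1\subset W_2\subset W_4\subset\cdots\subset H_0^1(\Omega),\qquad \dim W_n\simeq n^d .
$$
We use the nodal basis with equally spaced Lagrange nodes in each cell. An unbounded gap of an interior ridge carries one unknown for each $s$-node. The stiffness matrix has $\lesssim n^d$ nonzero entries. By \eqref{eqn:grad}, the element matrices are integrals over boxes of polynomials multiplied by $1$, $e^{-t}$ or $e^{-2t}$, so they are available in closed form.

\subsection*{An Angular Eigenvalue Problem}
Let $\Theta$ be $\Theta_E$, parametrized either by $\theta$ or by the polar angle around $E$. Let $H$ be a closed subspace of $\{y\in H^1(\Theta):y=0\mbox{ on }\partial\Theta\}$ which contains all members of the latter space that are affine on each half sector. Denote by $\cL$ the self-adjoint operator associated with the form $\int_\Theta\kappa (y')^2$ on $H$ and the norm $(\int_\Theta\kappa y^2)^{1/2}$. The next lemma refines the familiar count of small eigenvalues by highly conducting components (cf.\ \cite{GE}).

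\begin{lemma}\label{lm:exp}
If $\alpha^2$ is an eigenvalue of $\cL$ and $0<\alpha\le1$, then $\alpha\simeq2^{-j}$ for some $j\in\cS_E$.
\end{lemma}

\begin{proof}
Let $0<\lambda\le1$ and $\beta>1$, and suppose that no ratio $\kappa_T/\kappa_{T'}$ with $T,T'\supset E$ lies in $[\lambda/\beta,\beta\lambda]$. It suffices to show that $\lambda$ is not an eigenvalue if $\beta$ exceeds a constant. Since $1$ is a ratio, $\beta\lambda<1$.

Order the sectors by the value of $\kappa$, breaking ties arbitrarily. Let $C_T$ be the maximal closed arc of sectors which contains $T$ and on which $\kappa>\lambda\kappa_T$. Then $\kappa>\beta\lambda\kappa_T$ on $C_T$, and $\kappa<\lambda\kappa_T/\beta$ on the adjacent sectors. Call $T$ a \emph{peak} if it is the largest sector of $C_T$ and $C_T\cap\partial\Theta=\emptyset$. Let $q$ be the number of peaks.

The arcs of two peaks $T<T'$ are disjoint, since otherwise $C_{T'}\subset C_T$. For each peak, take the function which equals $1$ on $C_T$, decreases linearly to zero at the midpoints of the adjacent sectors, and vanishes elsewhere. These $q$ functions belong to $H$ and their supports do not overlap. On their span the Rayleigh quotient is at most $C\lambda/\beta$.

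Now let $y\in H$ vanish at the midpoint of every peak. For any $T$, either $C_T$ meets $\partial\Theta$, or its largest sector $T'$ is a peak, because $C_{T'}\subset C_T$. So $y$ has a zero in $C_T$, and
$$
\kappa_T\int_Ty^2\lesssim\kappa_T\int_{C_T}(y')^2\le\frac1{\beta\lambda}\int_\Theta\kappa(y')^2 .
$$
By the min-max principle, the first $q$ eigenvalues are at most $C\lambda/\beta$ and the others are at least $\beta\lambda/C$. Any $\beta>C$ will do.
\end{proof}

\section{A Regularity Estimate}
\label{sec:reg}

A weighted Poincar\'e inequality with a uniform constant is not available. We therefore use only translations and dilations which preserve $\kappa$, and one dimensional inequalities on rays along which $\kappa$ is constant.

All arguments take place in the union of the elements around one vertex, and balls and cylinders are understood to be intersected with this set. Higher derivatives are taken elementwise. For a ball or cylinder $\cB$ of size $R$ we write
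$$
M(\cB)^2=\int_{\cB}\Big(\kappa|\nabla u|^2+\kappa^{-1}\sum_{k<p}R^{2k+2}|\nabla^kf|^2\Big)dx .
$$
The first two lemmas hold for any local weak solution which vanishes on $\partial\Omega$.

\begin{lemma}\label{lm:ball}
Let $\cB$ be a ball of radius $R$ such that $2\cB$ meets no ridge and at most one face. Then
$$
\sum_{k\le p}R^{2k}\int_{\cB}\kappa|\nabla^{k+1}u|^2\lesssim M(2\cB)^2 .
$$
\end{lemma}

\begin{proof}
Let $0\le\chi\le1$ be a smooth cutoff. Suppose that, near its support, $\kappa$ and $\Omega$ are invariant under translation along the unit vector $\zeta$. Difference quotients $\delta_h$ in this direction commute with multiplication by $\kappa$. Testing with $\delta_{-h}(\chi^2\delta_hu)$ therefore gives
\begin{equation}\label{eqn:tang}
\int\kappa\chi^2|\nabla\partial_\zeta u|^2\le C\int_{\operatorname{supp}\chi}\big(\kappa|\nabla\chi|^2|\partial_\zeta u|^2+\kappa^{-1}f^2\big)
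\end{equation}
with an absolute constant. As $\partial_\zeta u$ is a local solution with right hand side $\partial_\zeta f$, the estimate can be applied $p$ times. This bounds all derivatives containing at most one differentiation normal to the face. The others follow from $-\Delta u=f/\kappa_T$ in each element.
\end{proof}

Let $(\varrho,\varphi,z)$ be cylindrical coordinates around a ridge $E$, and let $Q_R=\{\varrho<R,\ |z|<R\}$. We put
$$
\tau=-\log\varrho,\qquad D=(\partial_\tau,\partial_\varphi),\qquad
\|v\|_Q^2=\int_{Q_1}\kappa v^2\,dz\,d\tau\,d\varphi=\int_{Q_1}\kappa\varrho^{-2}v^2dx,
$$
and denote by $\|\cdot\|_{Q'}$ the same norm restricted to $\tau>1$. The next lemma is stated at unit scale.

\begin{lemma}\label{lm:ridge}
Suppose that in $Q_4$ the triangulation consists of the wedges around $E$, and let $M_Q=M(Q_4)$. Then
\begin{align}
\int_{Q_1}\kappa\varrho^{2k}|\nabla^{k+1}\partial_z^lu|^2dx&\lesssim M_Q^2,&& k+l\le p,\label{eqn:r1}\\
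\|e^{\tau/2}\varrho^lD^k\partial_z^lu\|_Q&\lesssim M_Q,&& l\ge1,\quad k+l\le p+1,\label{eqn:r2}\\
\|\omega(\tau)^p\tau^kD^{k+1}u\|_{Q'}&\lesssim M_Q,&& k\le p.\label{eqn:r3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eqn:tang}, $\int_{Q_2}\kappa|\nabla\partial_z^lu|^2\lesssim M_Q^2$ for $l\le p$. Cover $Q_1\setminus E$ by balls of radius $c\varrho$ whose doubles have bounded overlap. Lemma~\ref{lm:ball}, applied to $\partial_z^lu$ with $p-l$ in place of $p$, gives \eqref{eqn:r1}. In particular, for derivatives of total order at most $p+1$,
\begin{equation}\label{eqn:r4}
\|D^k\partial_z^lu\|_Q\lesssim M_Q\quad(k\ge1),\qquad \|\varrho\,\partial_z^lu\|_Q\lesssim M_Q\quad(l\ge1).
\end{equation}
This implies \eqref{eqn:r2} except for $(k,l)=(0,1)$. That case follows by applying Hardy's inequality $\int_0^1w^2d\varrho\lesssim\int_0^1(w^2+w_\varrho^2)\varrho\,d\varrho$ to $w=u_z$ on each ray.

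We turn to \eqref{eqn:r3}. For almost every $z$, the function $u(\cdot,z)$ solves the planar problem with right hand side $f+\kappa u_{zz}$. Equivalently,
$$
u_{\tau\tau}-\cL u=g:=-\varrho^2(f/\kappa+u_{zz}),
$$
where $\cL$ is the operator of Lemma~\ref{lm:exp} on the full space, in the variable $\varphi$. By \eqref{eqn:r4},
\begin{equation}\label{eqn:g}
\|e^\tau D^kg\|_Q\lesssim M_Q,\qquad k<p .
\end{equation}
Expand $u$ and $g$ in orthonormal eigenfunctions $\Phi_\alpha$ of $\cL$, with eigenvalues $\alpha^2$ repeated according to multiplicity. For fixed $z$ and $\alpha\ge0$, the coefficients $y$ of $u$ and $g_\alpha$ of $g$ satisfy $y''-\alpha^2y=g_\alpha$. The numbers
$$
m_\alpha^2=\int_0^\infty\big((y')^2+\alpha^2y^2+e^{2\tau}g_\alpha^2\big)d\tau
$$
obey $\int\sum_\alpha m_\alpha^2\,dz\lesssim M_Q^2$. The functions $y_\pm=y'\pm\alpha y$ are square integrable and satisfy $y_\pm'\mp\alpha y_\pm=g_\alpha$. Hence
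$$
y_+=-\int_\tau^\infty e^{\alpha(\tau-\tau')}g_\alpha(\tau')\,d\tau',\qquad
y_-=b_\alpha e^{-\alpha\tau}+\int_{\tau_0}^\tau e^{-\alpha(\tau-\tau')}g_\alpha(\tau')\,d\tau',
$$
where we choose $\tau_0=\infty$ if $\alpha\le1/2$ and $\tau_0=0$ otherwise. By Young's inequality, both integrals, multiplied by $e^{\tau/4}$, have $L^2$ norm $\lesssim m_\alpha$. It follows that $\|b_\alpha e^{-\alpha\tau}\|_{L^2}\lesssim m_\alpha$, and $b_\alpha=0$ if $\alpha=0$. If $\alpha>1/2$, this last bound also survives multiplication by $e^{\tau/4}$. With $c_\alpha=-b_\alpha/(2\alpha)$ we have thus obtained a splitting
\begin{gather*}
u=u^\sharp+u^\flat,\qquad u^\sharp=\sum_{0<\alpha\le1/2}c_\alpha(z)e^{-\alpha\tau}\Phi_\alpha(\varphi),\\
\int\sum_\alpha\alpha c_\alpha^2\,dz+\|e^{\tau/4}Du^\flat\|_Q^2\lesssim M_Q^2 .
\end{gather*}

The function $u^\flat(\cdot,z)$ solves the same planar equation as $u(\cdot,z)$. Apply the two dimensional case of Lemma~\ref{lm:ball} on discs of radius $c\varrho$, and use \eqref{eqn:g}. This gives $\|e^{\tau/4}D^{k+1}u^\flat\|_{Q'}\lesssim M_Q$ for $k\le p$, which is stronger than \eqref{eqn:r3} for $u^\flat$.

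In each sector $\Phi_\alpha''=-\alpha^2\Phi_\alpha$. So for each $j$ the functions $\partial_\varphi^j\Phi_\alpha$ are orthogonal with respect to the weight $\kappa$, with norms $\alpha^j$. Therefore
$$
\|\omega^p\tau^kD^{k+1}u^\sharp\|_{Q'}^2\simeq\int\sum_\alpha\alpha c_\alpha^2\int_1^\infty\omega(\tau)^{2p}(\alpha\tau)^{2k}e^{-2\alpha\tau}\,\alpha\,d\tau\,dz .
$$
Lemma~\ref{lm:exp} and the definition of $\omega$ show that $\omega(\tau)^{2p}\lesssim(\alpha\tau)^{1/2}+(\alpha\tau)^{-1/2}$ for $\tau\ge1$. The inner integral is thus bounded independently of $\alpha$, and \eqref{eqn:r3} follows.
\end{proof}

At a vertex we compare $u$ with a homogeneous extension, as in the monotonicity formula for harmonic maps \cite{SU}.

\begin{lemma}\label{lm:vertex}
Let $d=3$, let $x_0$ be a vertex of $\cT_0$, and put $\cE(R)=\int_{|x-x_0|<R}\kappa|\nabla u|^2$. Then $\cE(R)\lesssim RM^2$.
\end{lemma}

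\begin{proof}
Take $x_0=0$. Choose $R_0\simeq1$ so that $\Omega$ and $\kappa$ are conical in $\{|x|<R_0\}$; only $R<R_0$ needs a proof. For almost every such $R$, the function $\hat u(x)=u(Rx/|x|)$ belongs to $H^1$ on $\{|x|<R\}$ and vanishes on $\partial\Omega$. Its energy is $R\int_{|x|=R}\kappa|\nabla_{\rm tan}u|^2\le R\cE'(R)$. The difference $w=u-\hat u$, extended by zero, is an admissible test function. The one dimensional Friedrichs inequality on rays gives $\int\kappa w^2\lesssim R^2|w|_{1,\kappa}^2$. Hence
$$
R\cE'(R)\ge\cE(R)-2(f,w)+|w|_{1,\kappa}^2\ge\cE(R)-CR^2\|f\|_*^2 .
$$
This says that $(\cE(R)/R)'\ge-C\|f\|_*^2$, and we integrate from $R$ to $R_0$.
\end{proof}

\begin{theorem}\label{thm:reg}
The solution of \eqref{eqn:model} satisfies
\begin{equation}\label{eqn:reg}
\sum_{i+j\le p}\|\omega^p(1+t)^i\partial_t^i\partial_\theta^j\nabla'u\|+\sum_{k\le p}\|s^{-1/4}GZ^ku\|\lesssim M .
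\end{equation}
Moreover, its derivatives of order $p+1$ in $(s,t,\theta)$, restricted to $\{s>1/2,\ t<1\}$, have norm $\lesssim M$.
\end{theorem}

\begin{proof}
The last assertion follows from Lemma~\ref{lm:ball}. Fix a flag $\sigma$, place the origin at $x_0$, and let the $z$-axis contain $E$. By \eqref{eqn:coord},
$$
\varrho=se^{-t}\gamma_1(\theta),\qquad \varphi=\gamma_2(\theta),\qquad z=s\big(|x_E|+e^{-t}\gamma_3(\theta)\big)
$$
with smooth functions $\gamma_i$, where $\gamma_1>0$ and $\gamma_2'\ne0$. Hence $ds\,dt\,d\theta\simeq\varrho^{-2}dx$, and
$$
\partial_t=\partial_\tau+b_1\varrho\partial_z,\qquad
\partial_\theta=b_2\partial_\tau+b_3\partial_\varphi+b_4\varrho\partial_z,\qquad
Z=\varrho\partial_\varrho+z\partial_z,
$$
where the $b_i$ are smooth functions of $\varphi$. It follows that $\partial_t^i\partial_\theta^j\nabla'u$ is a combination, with bounded coefficients, of terms
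$$
D^{k+1}u\quad(i\le k\le p)\qquad\mbox{and}\qquad \varrho^lD^k\partial_z^lu\quad(l\ge1,\ k+l\le p+1).
$$
Since $\nabla Z^k=(Z+1)^k\nabla$, we also have $|\nabla Z^ku|\lesssim\sum_{k'+l\le k}\varrho^{k'}s^l|\nabla^{k'+1}\partial_z^lu|$.

For $R=1,1/2,1/4,\dots$, let $\sigma_R=\sigma\cap\{R/2<s<R\}$. The closure of $\sigma_1$ contains no vertex, and it meets no ridge except $E$ and no face that does not contain $x_0$. Cover it by finitely many balls as in Lemma~\ref{lm:ball} and scaled copies of $Q_1\cap\{\tau>1\}$ as in Lemma~\ref{lm:ridge}. Dilation by $R$ gives a cover of $\sigma_R$. On the balls $t$ is bounded. On each cylinder, rescaled to unit size, $\tau=t+O(1)$, and so $\omega(\tau)\simeq\omega(t)$ and $\omega^p(1+t)^p\lesssim e^{\tau/2}$. By the two lemmas, the contribution of $\sigma_R$ to the square of the left side of \eqref{eqn:reg} is
$$
\lesssim R^{-1/2}\big(\cE(CR)+R^2\|f\|_*^2\big)\lesssim R^{1/2}M^2,
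$$
where we used Lemma~\ref{lm:vertex}. We sum over $R$ and $\sigma$. For $d=2$, one disc around $E$ and finitely many balls cover the whole flag, and no summation is needed.
\end{proof}

\section{An Interpolation Operator}
\label{sec:interp}

We first work on a cross section $(0,\infty)\times\Theta_E$ of a spindle. In the next lemma $\|\cdot\|$ is the norm of $L^2(\kappa\,dt\,d\theta)$, and
$$
[v]=\sum_{i+j\le p}\|\omega^p(1+t)^i\partial_t^i\partial_\theta^j\nabla'v\| .
$$
Plain interpolation is not suitable, since it would carry a rapidly decaying mode across a whole gap. We remove such modes before each gap.

\begin{lemma}\label{lm:slice}
For continuous $v$ with $[v]<\infty$ and $v=0$ on $(0,\infty)\times\partial\Theta_E$, there is a function $Iv$ in the cross sectional finite element space which depends linearly on $v$, is the Lagrange interpolant of $v$ for $t\le1$, and satisfies
$$
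\|\nabla'(v-Iv)\|+n\|e^{-t}(v-Iv)\|\lesssim n^{-p}[v].
$$
\end{lemma}

\begin{proof}
If $(t_1,t_2)$ is a gap and $t_0=t_1/2$, then $(t_0,t_1)$ is a single active cell, on which $\omega=n$. We call $(t_0,t_2)$ an extended gap. The extended gaps are disjoint and lie in $\{t\ge4n^4\}$.

Outside the extended gaps let $Iv$ be the tensor product Lagrange interpolant. A cell $K$ there has sides $h_t\simeq\omega(1+t)/n$ and $h_\theta=1/n\lesssim h_t$. The anisotropic interpolation estimate on rectangles (cf.\ \cite{Apel}) reads
$$
\|\nabla'(v-Iv)\|_K+h_t^{-1}\|v-Iv\|_K\lesssim\sum_{i+j=p}h_t^ih_\theta^j\|\partial_t^i\partial_\theta^j\nabla'v\|_K .
$$
It follows from the Bramble-Hilbert lemma on the unit square, because $\partial_tIv$ is determined by integrals of $v_t$ along segments, and likewise for $\theta$. Since $h_t^ih_\theta^j\lesssim n^{-p}\omega^p(1+t)^i$ and $h_t\sup_Ke^{-t}\lesssim1/n$, both required bounds hold on these cells.

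Consider an extended gap, and put $\eta=n^{-p}[v]$. There $\omega\ge n$, so that
\begin{equation}\label{eqn:small}
\|\nabla'v\|_{(t_0,t_2)}+\|t\,v_{t\theta}\|_{(t_0,t_2)}\lesssim\eta .
\end{equation}
It suffices to fill in $Iv$ with energy $\lesssim\eta^2$. Let $H$ be the finite element space on $\Theta_E$, and let $|\cdot|$ be the norm of $L^2(\kappa\,d\theta)$. Let $y_0,y_2\in H$ be the interpolants of $v(t_0,\cdot)$ and $v(t_2,\cdot)$; terms with $y_2$ are omitted if $t_2=\infty$. We use \eqref{eqn:small}, the trace inequality on $(t_0,t_1)$ and $(t_2/2,t_2)$, and the stability and error bounds of one dimensional interpolation in $H^1$. They give
\begin{equation}\label{eqn:ends}
t_1|y_0'|^2+t_2|y_2'|^2+t_2^{-1}|y_2-y_0|^2\lesssim\eta^2 .
\end{equation}

No point $2^j$ with $j\in\cS_E$ lies inside a gap. By Lemma~\ref{lm:exp}, each eigenvalue $\alpha^2$ of $\cL$ on $H$ therefore satisfies $\alpha\le C/t_2$ or $\alpha\ge1/(Ct_1)$. Let $P$ be the spectral projection belonging to $\alpha\le C/t_2$. Then
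\begin{equation}\label{eqn:P}
|y-Py|\lesssim t_1|y'|,\qquad |(Py)'|\le|y'|,\qquad |(Py)'|\lesssim|y|/t_2\qquad(y\in H).
\end{equation}
Let $Iv$ be piecewise affine in $t$, with the values $y_0$, $Py_0$, $y_2$ at $t_0$, $t_1$, $t_2$. If $t_2=\infty$, then $Py_0$ is constant, and we put $Iv=Py_0$ for $t\ge t_1$. The energy on $(t_0,t_1)$ is
$$
\lesssim t_1^{-1}|y_0-Py_0|^2+t_1|y_0'|^2\lesssim\eta^2 .
$$
On a bounded gap the energy is
$$
\lesssim t_2^{-1}|y_2-Py_0|^2+t_2|y_2'|^2+t_2|(Py_0)'|^2 .
$$
The first two terms are $\lesssim\eta^2$ by \eqref{eqn:ends} and \eqref{eqn:P}. So is the third, because
$$
|(Py_0)'|\le|(Py_2)'|+|(P(y_0-y_2))'|\lesssim|y_2'|+|y_0-y_2|/t_2 .
$$
As the number of gaps is bounded, this proves the gradient estimate.

Finally, $w=v-Iv$ satisfies $|w(t,\cdot)|\le|w(0,\cdot)|+t^{1/2}\|w_t\|\lesssim t^{1/2}[v]$ for $t\ge1$. The extended gaps thus contribute $\lesssim[v]^2\int_{4n^4}^\infty te^{-2t}dt\lesssim n^{-2p-2}[v]^2$ to $\|e^{-t}w\|^2$.
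\end{proof}

Along the ridge we use an operator of Scott-Zhang type \cite{SZ} on the doubled $s$-interval of a spindle. To each Lagrange node $s_i<1$ we assign the cell containing it, taking the one with larger $s$ if there are two. To the node $s=1$ we assign one of its two cells. The value of $\Pi v$ at a node is that of the $L^2$ projection of $v$ onto polynomials of degree $p$ on the assigned cell.

\begin{lemma}\label{lm:Pi}
In the norm of $L^2(ds)$ we have $\|\Pi v\|+n^{-1}\|Z\Pi v\|\lesssim\|v\|$. If $v$ is continuous at $s=1$, then
$$
\|Z^l(v-\Pi v)\|\lesssim n^{-p}\sum_{k=1}^{p+l}\|s^{-1/4}Z^kv\|,\qquad l=0,1 .
$$
\end{lemma}

\begin{proof}
Neighboring cells have comparable lengths $h$, and $s/h\lesssim n$. Local $L^2$ stability and the inverse inequality give the first claim.

On cells other than $(0,s_*)$ we have $(h/s)^p\simeq n^{-p}s^{-1/4}$. A nodal value of $\Pi v$ differs from that of $v$ by $\lesssim h^{p+l-1/2}\|\partial_s^{p+l}v\|$, the norm being taken on the assigned cell. Comparison with the Lagrange interpolant proves the second claim on these cells, with no smoothness needed across $s=1$.

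On $(0,s_*)$ we subtract the constant $v(2s_*)$, which $\Pi$ preserves. We then use local stability, the inverse inequality, and Hardy's inequality $\|v-v(2s_*)\|\le2\|Zv\|$ on $(0,2s_*)$. This suffices, since $n^{-p}s^{-1/4}\gtrsim1$ there.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $d\in\{2,3\}$, $p\ge1$, and let $f$ be piecewise in $H^{p-1}$. For all positive values $\kappa_T$, the Galerkin solution $u_n\in W_n$ satisfies
$$
|u-u_n|_{1,\kappa}\le Cn^{-p}\big(|u|_{1,\kappa}+\|f\|_*\big),\qquad \dim W_n\le Cn^d,
$$
where $C$ depends only on $\cT_0$ and $p$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:ball}, $u$ is continuous away from the ridges. If $d=2$, the functions $Iu$ on the different spindles agree on the sides $t=0$. They define an element of $W_n$, and the result follows from Lemma~\ref{lm:slice}, Theorem~\ref{thm:reg} and \eqref{eqn:energy}.

If $d=3$, put $U=\Pi Iu$ on each spindle, where $I$ acts on the cross sections. Then
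$$
u-U=(u-\Pi u)+\Pi(u-Iu).
$$
The operator $\Pi$ commutes with $\nabla'$ and $e^{-t}$. Both $u$ and its tangential derivatives $\nabla'u$ have matching traces at $s=1$. Hence the two preceding lemmas and Theorem~\ref{thm:reg} give
\begin{align*}
\|G(u-\Pi u)\|&\lesssim n^{-p}\sum_{k\le p}\|s^{-1/4}GZ^ku\|\lesssim n^{-p}M,\\
\|G\Pi(u-Iu)\|&\lesssim\|\nabla'(u-Iu)\|+n\|e^{-t}(u-Iu)\|\lesssim n^{-p}M .
\end{align*}

It remains to join the spindles along $t=0$. At a node $(s_i,0,\theta_k)$ with $s_i<1$, the value of $U$ depends only on the restriction of $u$ to the common side, so it is the same in the adjoining spindles. At the nodes $(1,0,\theta_k)$ we replace the value of $U$ by that of $u$. The result belongs to $W_n$.

The change at such a node is $\epsilon=u(1,0,\theta_k)-(\Pi u(\cdot,0,\theta_k))(1)$. Let $T$ be any element containing the node. Then $\epsilon$ is determined by the values of $u$ on a closed cell $K\subset T$ at that node, and all three sides of $K$ are $\simeq1/n$ in the coordinates $(s,t,\theta)$. As a functional of $u$, it is bounded on $H^2(K)$ and vanishes on polynomials of degree $p$. Thus $\epsilon^2\lesssim n^{1-2p}|u|_{H^{p+1}(K)}^2$ in these coordinates. The nodal basis function has energy $\lesssim\kappa_T/n$ in $T$. Summing over the nodes and using the last assertion of Theorem~\ref{thm:reg}, we find that the correction has energy $\lesssim n^{-2p}M^2$. The theorem follows, since $u_n$ is the best approximation in the energy norm.
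\end{proof}

\begin{remark}\label{rk:rel}
Testing with $H_0^1(T)$ gives $\|f\|_{H^{-1}(T)}\le\kappa_T|u|_{H^1(T)}$. Let $\Gamma(f)$ be the largest of the ratios $\|f\|_{H^{p-1}(T)}/\|f\|_{H^{-1}(T)}$ over the elements with $f|_T\ne0$. Then $\|f\|_*\le\Gamma(f)|u|_{1,\kappa}$, and so
$$
|u-u_n|_{1,\kappa}\lesssim(1+\Gamma(f))\,n^{-p}\,|u|_{1,\kappa}\qquad\mbox{for all }\kappa .
$$
No family of $N$-dimensional spaces improves on the rate $N^{-p/d}$ in \eqref{eqn:main}. Indeed, every function in $H_0^{p+1}(T)$ is a solution, and the unit ball of this space has Kolmogorov width $\simeq N^{-p/d}$ in $H^1$.
\end{remark}

\section{A Multigrid Preconditioner}
\label{sec:mg}

The cells of $W_n$ can have arbitrarily large aspect ratios. We therefore coarsen in $t$ and in $s$ separately, and never in $\theta$.

Let $m\ge2$ be a power of two, to be fixed below, and let $\ell$ be the largest integer with $m^\ell\le n^{8/9}$. Put $n_i=n/m^i$ for $0\le i\le\ell$, so that $n^{1/9}\le n_\ell<mn^{1/9}$. The $i$-th coarsening of the $s$-mesh or of the $t$-mesh is defined as follows. The gaps and the cell $(0,s_*)$ are kept, and a dyadic interval which had $k$ equal cells now has $\max(1,k/m^i)$ equal cells. This mesh has $\lesssim n_i+\log n\lesssim n_i$ cells.

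Let $U_{ij}\subset W_n$ be the space built on the $i$-th $s$-mesh and the $j$-th $t$-meshes. Lagrange interpolation in a single variable defines projections
$$
\cI_t:U_{ij}\to U_{i,j+1},\qquad \cI_s:U_{ij}\to U_{i+1,j}.
$$
They preserve continuity, because adjoining flags have the same coordinates and meshes on their common side, and $t=0$ and $s=1$ are always nodes. They also commute. Let $Y_{ij}$ be the kernel of $\cI_t$ in $U_{ij}$, and let $X_{ij}$ be the kernel of $\cI_s$ in $Y_{ij}$. On the last levels we put $Y_{i\ell}=U_{i\ell}$ and $X_{\ell j}=Y_{\ell j}$. These spaces are spanned by subsets of the nodal basis of $U_{ij}$. We have $W_n=U_{00}$ and
\begin{equation}\label{eqn:split}
U_{0j}=U_{0,j+1}\oplus Y_{0j}\quad(j<\ell),\qquad Y_{ij}=Y_{i+1,j}\oplus X_{ij}\quad(i<\ell).
\end{equation}
For $d=2$ the index $i$ and the second splitting are absent, and $X_j=Y_j$.

\begin{lemma}\label{lm:split}
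If $U=U'\oplus U''$ is one of the splittings \eqref{eqn:split}, then
$$
|v'|_{1,\kappa}^2+|v''|_{1,\kappa}^2\le C_0m\,|v'+v''|_{1,\kappa}^2\qquad\forall v'\in U',\ v''\in U'',
$$
where $C_0$ depends only on $\cT_0$ and $p$.
\end{lemma}

\begin{proof}
By \eqref{eqn:energy}, we must show $\|G\cI v\|^2\lesssim m\|Gv\|^2$ for $\cI=\cI_s,\cI_t$. On a coarse cell which is not subdivided, $\cI$ is the identity. On one which consists of at most $m$ equal cells, the one dimensional bounds
$$
\int|(\cI v)'|^2\lesssim\int|v'|^2,\qquad \int|\cI v|^2\lesssim m\int|v|^2
$$
hold, the second by the inverse inequality for the maximum norm. Moreover, $\cI$ commutes with the derivatives in the other variables. This settles the case of $\cI_s$, because the weight $s$ varies at most by a factor of two on a subdivided cell. It also settles the case of $\cI_t$, except for the component $e^{-t}Zv$ on coarse cells of length greater than one.

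Let $(t_0,t_0+h)\subset J_k$ be such a cell. Then $1<h\le2^k\omega_k/n_\ell\le4^kn^{-1/9}$ and $h\le2^{k-1}\le t_0$. Hence $n\le(2t_0)^{18}$. The function $w=v-\cI_tv$ vanishes at $t=t_0$. On the slab over this cell, the inverse inequality in $s$ and the Friedrichs inequality in $t$ give
$$
\|e^{-t}Zw\|\lesssim ne^{-t_0}\|w\|\lesssim t_0^{19}e^{-t_0}\|w_t\|\lesssim\|v_t\| ,
$$
which is the missing estimate.
\end{proof}

For a subspace $U\subset W_n$, let $A_U$ be the operator induced by $a(\cdot,\cdot)$ on $U$, and let $Q_U$ be the $L^2$ projection onto $U$. As usual, $Q_U$ enters an implementation only through the transposed prolongation matrix. The following recursion is of the type introduced in \cite{AV}.

\begin{algorithm}[Stabilized cycle]\label{alg:cycle}
For $g\in U$, define $B_Ug$ as follows.
\begin{enumerate}
\item If $U$ is one of the spaces $X_{ij}$, then $B_Ug=A_U^{-1}g$.
\item Otherwise let $U=U'\oplus U''$ be the splitting in \eqref{eqn:split}, and put $\widetilde B=B_{U'}Q_{U'}+B_{U''}Q_{U''}$. Starting from zero, apply to $A_Uv=g$ exactly $\nu$ steps of the Chebyshev iteration with preconditioner $\widetilde B$ for the interval $[1/(2C_0m),3]$. The result is $B_Ug$.
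\end{enumerate}
\end{algorithm}

Here $\nu$ is the smallest degree for which the Chebyshev residual polynomial $\pi_\nu$ is bounded in modulus by $1/2$ on that interval. Since $\nu\lesssim\sqrt m$, we can fix $m$, depending only on $\cT_0$ and $p$, so that $\nu\le m^{2/3}$. We write $A_n$ and $B_n$ for the operators on $U=W_n$.

In the operation counts below, real arithmetic is exact. An evaluation of the exponential function, or the rounding of a number to a power of two, also counts as one operation. These are needed only to set up the meshes and the stiffness matrix.

\begin{theorem}\label{thm:cycle}
For all positive values $\kappa_T$ and all $n$, the operator $B_n$ is symmetric and the spectrum of $B_nA_n$ lies in $[1/2,3/2]$. The setup and each application of $B_n$ take $\lesssim n^d$ operations.
\end{theorem}

\begin{proof}
Suppose that the first assertion holds for $U'$ and $U''$. For $v=v'+v''$ we have
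$$
(\widetilde B^{-1}v,v)=(B_{U'}^{-1}v',v')+(B_{U''}^{-1}v'',v'').
$$
By Lemma~\ref{lm:split} and the triangle inequality, the spectrum of $\widetilde BA_U$ lies in $[1/(2C_0m),3]$. The error operator of $B_U$ is $\pi_\nu(\widetilde BA_U)$, so the assertion holds for $U$. By induction it holds for $W_n$.

We now count operations. The dimension of $U_{ij}$, and the cost of forming and applying its stiffness and transfer matrices, are $\lesssim n\,n_in_j$. If $i<\ell$, the functions in $X_{ij}$ vanish at the mesh points of the $(i+1)$-th $s$-mesh. If $j<\ell$, they vanish at those of the $(j+1)$-th $t$-mesh. The stiffness matrix of $X_{ij}$ therefore splits into independent blocks. Each block has $\lesssim q_iq_j$ unknowns for each nodal value of $\theta\in[0,1]$, where $q_i=1$ for $i<\ell$ and $q_\ell=n_\ell$. Order the unknowns of a block by $\theta$, with those of the unbounded gaps last. This gives a bordered band matrix whose band and border have width $\lesssim q_iq_j$. Factorization and solution on $X_{ij}$ thus cost
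$$
\lesssim n\,n_in_j(q_iq_j)^2=n\mu_i\mu_j,\qquad \mu_i:=n_iq_i^2 .
$$
One application of $B_n$ visits the spaces with indices $(i,j)$ at most $C\nu^{i+j}$ times. Its cost is therefore $\lesssim n\big(\sum_i\nu^i\mu_i\big)^{d-1}$, and
$$
\sum_{i\le\ell}\nu^i\mu_i\le n\sum_{i<\ell}m^{-i/3}+m^{2\ell/3}n_\ell^3\lesssim n+n^{2/3}n^{1/3}\lesssim n .
$$
This proves the bound on the cost.
\end{proof}

\begin{algorithm}[Full multigrid]\label{alg:fmg}
Compute $\tilde u_1=u_1$ directly. For $k=2,4,\dots,n$, start from $v=\tilde u_{k/2}$, repeat the update $v\leftarrow v+B_k(Q_{W_k}f-A_kv)$ a total of $p+1$ times, and call the result $\tilde u_k$.
\end{algorithm}

\begin{theorem}\label{thm:fmg}
Under the assumptions of Theorem~\ref{thm:approx}, let $N=\dim W_n$ and let the load vector on $W_n$ be given. Then Algorithm~\ref{alg:fmg}, including assembly and setup, takes at most $CN$ operations, and
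$$
|u-\tilde u_n|_{1,\kappa}\le CN^{-p/d}\big(|u|_{1,\kappa}+\|f\|_*\big),
$$
where $C$ depends only on $\cT_0$ and $p$. In particular, for fixed $f$, the relative energy error $\delta$ is reached in $O(\delta^{-d/p})$ operations, uniformly in $\kappa$.
\end{theorem}

\begin{proof}
Let $e_k=|u_k-\tilde u_k|_{1,\kappa}$. By Theorem~\ref{thm:cycle}, each update at least halves the algebraic error. Theorem~\ref{thm:approx} then gives
$$
e_k\le2^{-p-1}\big(e_{k/2}+|u_k-u_{k/2}|_{1,\kappa}\big)\le2^{-p-1}e_{k/2}+Ck^{-p}M .
$$
Since $e_1=0$, we obtain $e_n\lesssim n^{-p}M$. The coarser load vectors come from restriction, and the costs of the levels form a geometric series. The last statement follows from Remark~\ref{rk:rel}.
\end{proof}

\section{A Checkerboard Example}
\label{sec:example}

We close by showing that standard spaces cannot have these properties. We use the configuration of the two dimensional test in \cite{Zhu}. Let $\Omega=(-1,1)^2$, $\Omega_1=(0,1/2)^2$ and $\Omega_2=(-1/2,0)^2$. Let $\kappa=1$ on $\Omega_1\cup\Omega_2$ and $\kappa=\varepsilon\le1$ elsewhere, so that $\cJ(\kappa)=1/\varepsilon$. We take $f=1$ on $\Omega_1$, $f=-1$ on $\Omega_2$, and $f=0$ elsewhere.

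Let $\cT$ be any conforming triangulation which resolves $\kappa$. Denote by $h_*$ the smallest diameter of a triangle at the origin, and put $\Lambda=1+|\log h_*|$. In this section the constants depend only on $p$ and on a lower bound for the angles of $\cT$. The broken energy norm is denoted by $|\cdot|_{h,\kappa}$. The proof rests on the fact, due to Keller \cite{Keller}, that the conductance of the corner has order $\sqrt\varepsilon$.

\begin{proposition}\label{prop:lower}
The Lagrange solution $u_\cT$ of degree $p$ and the piecewise linear CR solution $u_\cT^{CR}$ satisfy
$$
\frac{|u-u_\cT|_{1,\kappa}^2}{|u|_{1,\kappa}^2}\ge1-C\Lambda\sqrt\varepsilon,\qquad
\frac{|u-u_\cT^{CR}|_{h,\kappa}}{|u|_{1,\kappa}}\ge\frac{c}{(\Lambda\sqrt\varepsilon)^{1/2}}-1 .
$$
Moreover, for every finite dimensional space $V\subset H_0^1(\Omega)$ independent of $\varepsilon$, the relative energy error of the best approximation from $V$ tends to $1$ as $\varepsilon\to0$.
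\end{proposition}

\begin{proof}
The energy of each solution is the supremum of $(f,v)^2/|v|_{h,\kappa}^2$ over the corresponding space. Let $w=\chi(x)\psi(\varphi)$. Here $\psi$ is a Lipschitz function of the polar angle, equal to $1$ on the first quadrant and to $-1$ on the third, and $\chi$ is a Lipschitz cutoff equal to $1$ on $[-1/2,1/2]^2$ and to $0$ on $\partial\Omega$. The function $v=|x|^{\sqrt\varepsilon}w$ has $(f,v)\gtrsim1$ and $|v|_{1,\kappa}^2\lesssim\sqrt\varepsilon$. Hence $|u|_{1,\kappa}^2\gtrsim\varepsilon^{-1/2}$.

For any $v\in H_0^1(\Omega)$, let $y(\tau)$ be the difference of the means of $v$ over the quarter circles of radius $e^{-\tau}/2$ in $\Omega_1$ and $\Omega_2$. Put $|v|_\circ=|v|_{H^1(\Omega_1\cup\Omega_2)}$. The Poincar\'e and trace inequalities give
$$
\int_0^\infty(y')^2d\tau\lesssim|v|_\circ^2,\qquad
\varepsilon\int_0^\infty y^2d\tau\lesssim|v|_{1,\kappa}^2,\qquad
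|(f,v)|\lesssim|y(0)|+|v|_\circ .
$$
As $y(0)^2\le2\|y\|_{L^2}\|y'\|_{L^2}$, we conclude that $|u|_{1,\kappa}^2\simeq\varepsilon^{-1/2}$.

Let $v$ be a Lagrange finite element function. By the inverse inequality, both means at the radius $ch_*$ differ from $v(0)$ by $\lesssim|v|_\circ$. Integrating $y'$ gives $y(0)^2\lesssim\Lambda|v|_\circ^2$. So $|u_\cT|_{1,\kappa}^2\lesssim\Lambda$, and Galerkin orthogonality yields the first bound.

Next let $v$ be the CR function with the same edge means as $w$. It equals $1$ on $\Omega_1$ and $-1$ on $\Omega_2$, so $(f,v)=1/2$. The boundedly many triangles at the origin contribute $\lesssim\varepsilon$ to its energy. On any other triangle $\nabla v$ is the mean of $\nabla w$, so these contribute at most $\varepsilon\int_{|x|>ch_*}|\nabla w|^2\lesssim\varepsilon\Lambda$. Thus $|u_\cT^{CR}|_{h,\kappa}^2\gtrsim(\varepsilon\Lambda)^{-1}$, and the triangle inequality yields the second bound.

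Finally, if $v\in H_0^1(\Omega)$ and $|v|_\circ=0$, then $y$ is constant and square integrable, so $(f,v)=0$. On a finite dimensional space this implies $|(f,v)|\le C_V|v|_\circ$. The energy of the Galerkin solution in $V$ is then at most $C_V^2$, while that of $u$ tends to infinity.
\end{proof}

A relative error of at most $1/2$ thus requires $\Lambda\gtrsim\sqrt{\cJ(\kappa)}$ for both elements. Neighboring triangles have comparable sizes, so $\Lambda\lesssim\#\cT$. After $L$ uniform refinements of a fixed mesh, $\Lambda\simeq L+1$. This gives the lower bounds stated in the introduction. The last part of the proposition shows that some dependence of the spaces on $\kappa$ is unavoidable in Theorem~\ref{thm:approx}. In this example it amounts to placing $O(n)$ additional mesh points around $t=\varepsilon^{-1/2}$.

\begin{thebibliography}{99}

\bibitem{Apel}
T.~Apel.
\newblock {\em Anisotropic Finite Elements: Local Estimates and Applications}.
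\newblock Teubner, Stuttgart, 1999.

\bibitem{AN}
T.~Apel and S.~Nicaise.
\newblock The finite element method with anisotropic mesh grading for elliptic problems in domains with corners and edges.
\newblock {\em Math. Methods Appl. Sci.}, 21:519--549, 1998.

\bibitem{AS}
T.~Apel and J.~Sch\"oberl.
\newblock Multigrid methods for anisotropic edge refinement.
\newblock {\em SIAM J. Numer. Anal.}, 40:1993--2006, 2002.

\bibitem{AV}
O.~Axelsson and P.~S. Vassilevski.
\newblock Algebraic multilevel preconditioning methods. I.
\newblock {\em Numer. Math.}, 56:157--177, 1989.

\bibitem{AHZZ}
B.~Ayuso~de Dios, M.~Holst, Y.~Zhu, and L.~Zikatanov.
\newblock Multilevel preconditioners for discontinuous Galerkin approximations of elliptic problems with jump coefficients.
\newblock arXiv:1012.1287, 2010.

\bibitem{BL}
I.~Babu\v{s}ka and R.~Lipton.
\newblock Optimal local approximation spaces for generalized finite element methods with application to multiscale problems.
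\newblock {\em Multiscale Model. Simul.}, 9:373--406, 2011.

\bibitem{CDP}
G.~Caloz, M.~Dauge, and V.~P\'eron.
\newblock Uniform estimates for transmission problems with high contrast in heat conduction and electromagnetism.
\newblock arXiv:0910.1018, 2009.

\bibitem{CGH}
C.-C. Chu, I.~G. Graham, and T.~Y. Hou.
\newblock A new multiscale finite element method for high-contrast elliptic interface problems.
\newblock {\em Math. Comp.}, 79:1915--1955, 2010.

\bibitem{CEL}
E.~T. Chung, Y.~Efendiev, and W.~T. Leung.
\newblock Constraint energy minimizing generalized multiscale finite element method.
\newblock {\em Comput. Methods Appl. Mech. Engrg.}, 339:298--319, 2018.

\bibitem{CDDS}
A.~Cohen, W.~Dahmen, M.~Dolbeault, and A.~Somacal.
\newblock Reduced order modeling for elliptic problems with high contrast diffusion coefficients.
\newblock arXiv:2304.10971, 2023.

\bibitem{DSW}
M.~Dryja, M.~V. Sarkis, and O.~B. Widlund.
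\newblock Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions.
\newblock {\em Numer. Math.}, 72:313--348, 1996.

\bibitem{Duffy}
M.~G. Duffy.
\newblock Quadrature over a pyramid or cube of integrands with a singularity at a vertex.
\newblock {\em SIAM J. Numer. Anal.}, 19:1260--1262, 1982.

\bibitem{GE}
J.~Galvis and Y.~Efendiev.
\newblock Domain decomposition preconditioners for multiscale flows in high-contrast media.
\newblock {\em Multiscale Model. Simul.}, 8:1461--1483, 2010.

\bibitem{Han}
H.~Han.
\newblock The numerical solutions of interface problems by infinite element method.
\newblock {\em Numer. Math.}, 39:39--50, 1982.

\bibitem{Keller}
J.~B. Keller.
\newblock Effective conductivity of periodic composites composed of two very unequal conductors.
\newblock {\em J. Math. Phys.}, 28:2516--2520, 1987.

\bibitem{Kellogg}
R.~B. Kellogg.
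\newblock On the Poisson equation with intersecting interfaces.
\newblock {\em Applicable Anal.}, 4:101--129, 1974/75.

\bibitem{KCPK}
S.~Kim, Z.~Cai, J.-H. Pyo, and S.~Kong.
\newblock A finite element method using singular functions: interface problems.
\newblock {\em Hokkaido Math. J.}, 36:815--836, 2007.

\bibitem{LMN}
H.~Li, A.~Mazzucato, and V.~Nistor.
\newblock Analysis of the finite element method for transmission/mixed boundary value problems on general polygonal domains.
\newblock {\em Electron. Trans. Numer. Anal.}, 37:41--69, 2010.

\bibitem{Li}
Y.~Li.
\newblock Locally computable error estimators for conforming approximations of interface problems cannot be robust.
\newblock arXiv:2609.27817, 2026.

\bibitem{OB}
H.-S. Oh and I.~Babu\v{s}ka.
\newblock The $p$-version of the finite element method for the elliptic boundary value problems with interfaces.
\newblock {\em Comput. Methods Appl. Mech. Engrg.}, 97:211--231, 1992.

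\bibitem{Oswald}
P.~Oswald.
\newblock On the robustness of the BPX-preconditioner with respect to jumps in the coefficients.
\newblock {\em Math. Comp.}, 68:633--650, 1999.

\bibitem{SU}
R.~Schoen and K.~Uhlenbeck.
\newblock A regularity theory for harmonic maps.
\newblock {\em J. Differential Geom.}, 17:307--335, 1982.

\bibitem{SZ}
L.~R. Scott and S.~Zhang.
\newblock Finite element interpolation of nonsmooth functions satisfying boundary conditions.
\newblock {\em Math. Comp.}, 54:483--493, 1990.

\bibitem{TV}
F.~Tantardini and R.~Verf\"urth.
\newblock Quasi-monotonicity and robust localization with continuous piecewise polynomials.
\newblock arXiv:2105.07925, 2021.

\bibitem{XZ}
J.~Xu and Y.~Zhu.
\newblock Uniform convergent multigrid methods for elliptic problems with strongly discontinuous coefficients.
\newblock {\em Math. Models Methods Appl. Sci.}, 18:77--105, 2008.

\bibitem{Zhu}
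Y.~Zhu.
\newblock Analysis of a multigrid preconditioner for Crouzeix-Raviart discretization of elliptic PDE with jump coefficient.
\newblock arXiv:1110.5159, 2011.

\end{thebibliography}

\end{document}
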